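\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corl}{Corollary}

\begin{document}

\begin{center}
{\Large \textbf{Every weighted Hilbert-Schmidt independence criterion estimator degenerates for some functional variables}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Weighting the usual estimator of the Hilbert-Schmidt Independence Criterion makes it asymptotically normal, and this yields a test provided that the limiting variance is positive. We ask whether the kernels and the weights can be chosen so as to guarantee positivity. On compact metric spaces this is possible if and only if one of the two spaces embeds in the real line. From dimension two on, the variance always vanishes at some law without atoms. For functional data and arbitrary continuous kernels, such a law can be obtained from any independent Gaussian processes by perturbations of mean squared Cameron-Martin norm at most one, and this constant is optimal. Degenerate alternatives exist as well. In infinite dimension, no statistic built from finitely many continuous influence functions avoids degeneracy. We also find the limiting distribution of the test statistic at the degenerate null laws; the asymptotic level can be arbitrarily close to one.

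\bigskip

\noindent\textbf{AMS subject classifications:} 62E20, 46E22, 60G15, 55M20.

\noindent\textbf{Key words:} Hilbert-Schmidt independence criterion; Degenerate statistic; Functional data analysis; Borsuk-Ulam theorem; Waist inequality.

\section{Introduction}

\noindent The Hilbert-Schmidt Independence Criterion (HSIC) of Gretton et al. (2005) is a standard tool for testing independence of random curves. Under independence the linear term of its empirical estimator vanishes, so that the limiting distribution is not normal. A device due to Ahmad (1993) restores a linear term by inserting weights into one of the sums. It was applied to the maximum mean discrepancy by Makigusa and Naito (2020) and Balogoun et al. (2021). Manfoumbi Djonguet et al. (2022) applied it to HSIC, obtained a normal limit with variance $\sigma_\gamma^2$ under both hypotheses, and derived a test for variables valued in metric spaces. This test needs $\sigma_\gamma>0$, a condition which is not examined there. For a given kernel it can fail by symmetry, for instance with a radial kernel and uniform laws on spheres. One would expect a less symmetric kernel, or a richer weighting scheme, to remove such exceptions, at least among laws without atoms. Can the kernels and the weights be chosen so that the variance never vanishes?

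The closest results known to us concern particular examples. Wei et al. (2026) constructed a case where the estimator of a non-zero maximum mean discrepancy is degenerate, and gave conditions on the supports which exclude this. Energy minimizers have a kernel mean embedding which is constant on their support (see Leinster and Roff (2021)), and so give degenerate laws, but they may be purely atomic. We know of no earlier result giving atomless degenerate laws for an arbitrary kernel.

We show that such laws always exist for functional data, for topological reasons. Our main results extend two known theorems. The first is the Gaussian waist inequality of Gromov (2003) (see also Klartag (2017), Akopyan and Karasev (2018)), which gives a large level set of a fixed map on $\R^d$. We need a law carried by a level set of a map \emph{which depends on that law}, and we obtain it in infinite dimension, with the sharp constant. The convex partitions and the binary trees used in the proof are Gromov's. The second is a theorem of Blagojevi\'c et al. (2013), by which a continuous function on $\R^d\times\R^d$ is constant on a finite grid whose size grows with $d$. In infinite dimension we replace the grid by a product of atomless laws, on which the function may again depend. The tests of Shekhar et al. (2023) and Laumann et al. (2026), whose normal null limits come from quadratic terms, are not affected by these results.

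Section 2 recalls the weighted estimator and Section 3 states the results. Examples are given in Section 4, and the proofs are gathered in Section 5.

\section{Weighted HSIC estimator and balanced laws}

\noindent Let $X$ and $Y$ take values in complete separable metric spaces $\X$ and $\Y$, equipped with reproducing kernels $K$ and $L$. The set $\mathcal P(\X)$ of Borel probability measures on $\X$ carries the weak topology, and $B(x,r)$ denotes an open ball. We assume:

\bigskip

\noindent$(\mathscr A_1):$ $K$ is bounded and continuous, $\iint K\,d\theta\,d\theta>0$ for every finite signed measure $\theta\neq0$, and the same holds for $L$.

\bigskip

\noindent This covers universal kernels on compact spaces, which is the setting of Manfoumbi Djonguet et al. (2022), and Gaussian kernels on separable Hilbert spaces (Ziegel et al. (2024)). Put $m_X=\E K(X,\cdot)$, $m_Y=\E L(Y,\cdot)$, $\mu=\E(L(Y,\cdot)\otimes K(X,\cdot))$ and $\nu=m_Y\otimes m_X$. The criterion is $H=\Vert\mu-\nu\Vert^2_{\rm HS}$. By the argument of Gretton (2015), it vanishes exactly under the independence hypothesis $\mathscr H_0$. For an i.i.d. sample $(X_i,Y_i)_{1\le i\le n}$, with $k_{ij}=K(X_i,X_j)$ and $\ell_{ij}=L(Y_i,Y_j)$, the weighted estimator is
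\[
\widehat H_{n,\gamma}=\frac1{n^2}\sum_{i,j}k_{ij}\ell_{ij}+\frac1{n^4}\sum_{i,j,q,r}k_{ij}\ell_{qr}-\frac2{n^3}\sum_{i,j,q}w_{i,n}(\gamma)\,k_{ij}\ell_{iq},
\]
where the numbers $\varepsilon_i=w_{i,n}(\gamma)-1$ satisfy:

\bigskip

\noindent$(\mathscr A_2):$ they are uniformly bounded, $\sum_{i\le n}\varepsilon_i=O(1)$, and $n^{-1}\sum_{i\le n}\varepsilon_i^2\to\kappa^2$ with $\kappa>0$.

\bigskip

\noindent Ahmad's weights are $\varepsilon_i=(-1)^i\gamma$, for which $\kappa=\gamma$. The limiting variance of $\sqrt n(\widehat H_{n,\gamma}-H)$ found by Manfoumbi Djonguet et al. (2022) can be written
\begin{equation}\label{var}
\sigma_\gamma^2=4\Var\big((\mathcal U-\mathcal V)(X,Y)\big)+4\kappa^2\Var\big(\mathcal V(X,Y)\big),
\end{equation}
where $\mathcal V(x,y)=m_X(x)m_Y(y)-\langle\mu,\nu\rangle_{\rm HS}$ and
\begin{align*}
\mathcal U(x,y)={}&\langle L(y,\cdot)\otimes K(x,\cdot)-\mu,\mu\rangle_{\rm HS}\\
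&+\langle L(y,\cdot)\otimes m_X+m_Y\otimes K(x,\cdot)-2\nu,\nu-\mu\rangle_{\rm HS}.
\end{align*}
The first term in (\ref{var}) is the limiting variance of the unweighted estimator. The mean embedding of a bounded continuous kernel is a norm-continuous function of the law. Hence $m_X(x)$, $\mathcal U(x,y)$ and $\mathcal V(x,y)$ are jointly continuous in the law and in the point.

Let $\widehat\alpha$ be the empirical variance of the $n$ numbers $n^{-1}\sum_jk_{ij}\ell_{ij}$. The test rejects $\mathscr H_0$ when
\[
T_n:=\frac{\sqrt n\,\widehat H_{n,\gamma}}{2\kappa\sqrt{\widehat\alpha}}>z:=\Phi^{-1}(1-\alpha/2),
\]
where $\Phi$ is the standard normal distribution function.

Following Leinster and Roff (2021), we call the law of $X$ \emph{balanced} if $m_X$ is constant on its support. Put $a=\E m_X(X)=\Vert m_X\Vert^2$ and $b=\E m_Y(Y)$; both are positive. Under $\mathscr H_0$ one has $\mathcal U=\mathcal V$ and
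\[
\sigma_\gamma^2=4\kappa^2\Big[\Var\big(m_X(X)\big)\,\E\big(m_Y(Y)^2\big)+a^2\,\Var\big(m_Y(Y)\big)\Big].
\]
Thus, \emph{under $\mathscr H_0$, $\sigma_\gamma=0$ if and only if both marginal laws are balanced}, whatever the weights.

\section{Degeneracy of the asymptotic variance}

\noindent We begin with compact spaces; $\dim$ denotes the covering dimension.

\begin{thm}\label{t1}
Let $\X$ and $\Y$ be compact metric spaces with at least two points.

\noindent{\rm(i)} There are kernels satisfying $(\mathscr A_1)$ for which $\sigma_\gamma>0$ for all independent non-constant $X$ and $Y$ if and only if $\X$ or $\Y$ is homeomorphic to a subset of $\R$.

\noindent{\rm(ii)} Suppose that $\dim\X\ge2$. Put $d=\dim\X$ if this is finite, and $d=2$ otherwise. There is a constant $C$, depending only on $\X$, such that for every continuous $F:\mathcal P(\X)\times\X\to\R$ there is a law $P$ with $F(P,\cdot)$ constant on the support of $P$ and
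\[
P\big(B(x,r)\big)\le Cr^{d-1}\qquad\text{for all }x\in\X,\ r>0.
\]
In particular, if both spaces have dimension at least two, then for all kernels and weights there are independent atomless $X$ and $Y$ with $\sigma_\gamma=0$.
\end{thm}

\noindent The exponent $d-1$ is optimal on $[0,1]^d$. Indeed, for the Gaussian kernel $m_X$ is real-analytic and non-constant, so its level sets have Hausdorff dimension at most $d-1$.

We next locate degenerate laws near the usual models for functional data. For a centered Gaussian variable $G$ in a separable Banach space, let $|h|_G$ be the Cameron-Martin norm, set to $+\infty$ outside the Cameron-Martin space. It is the Euclidean norm for a standard normal vector, and $|h|_G^2=\int_0^1h'(t)^2dt$ for Brownian motion.

\begin{thm}\label{t2}
Let $G$ be a centered Gaussian variable in a separable Banach space $\mathbb B$, and let $F:\mathcal P(\mathbb B)\times\mathbb B\to\R^p$ be continuous. Then $G$ can be coupled with a variable $Z$ in $\mathbb B$, of law $P_Z$, so that:

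\noindent{\rm(i)} $F(P_Z,Z)$ is almost surely constant;

\noindent{\rm(ii)} $\E(G\mid Z)=Z$;

\noindent{\rm(iii)} $\PP(|G-Z|_G\le r\mid Z)\ge\PP(\chi^2_p\le r^2)$ almost surely, for every $r>0$. In particular, $\E(|G-Z|_G^2\mid Z)\le p$.
\end{thm}

\noindent When $\mathbb B=\R^d$ and $F$ does not depend on the law, (i) and (iii) give back Gromov's inequality. The variable $Z$ is far from discrete. With $s=\sup\{\Vert h\Vert:|h|_G\le1\}$, (iii) gives
\[
\PP(\Vert Z-x\Vert\le r)\,\PP(\chi_p^2\le r^2)\le\PP\big(\Vert G-x\Vert\le(1+s)r\big).
\]
So if the Cameron-Martin space has dimension at least $d>p$, then $\sup_x\PP(\Vert Z-x\Vert\le r)=O(r^{d-p})$ as $r\to0$, and $Z$ has no atoms. The theorem applies, with $p=1$, to the first Hoeffding projection of any U-statistic with a bounded continuous kernel. For HSIC it gives:

\begin{corl}\label{c1}
Let $\X$ and $\Y$ be separable Banach spaces, assume $(\mathscr A_1)$ and $(\mathscr A_2)$, and let $G=(G_1,G_2)$ be centered Gaussian in $\X\times\Y$, with non-zero components.

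\noindent{\rm(i)} If $G_1$ and $G_2$ are independent, there are independent $X$ and $Y$ with
\[
\sigma_\gamma=0,\qquad\E|G_1-X|_{G_1}^2\le1,\qquad\E|G_2-Y|_{G_2}^2\le1.
\]
No constant smaller than $1$ is valid for all kernels satisfying $(\mathscr A_1)$.

\noindent{\rm(ii)} Suppose that there are finitely many continuous linear forms $f_j,g_j$ such that the pairs $(f_j(G_1),g_j(G_2))$ are independent, with unit variances and correlations $\rho_j\ge0$ satisfying $\sum_j\rho_j/(1+\rho_j)>1$. Then there is a pair $(X,Y)$ with
\[
H>0,\qquad\sigma_\gamma=0,\qquad\E|G-(X,Y)|_G^2\le2.
\]
\end{corl}

Under $\mathscr H_0$ we have used so far that $\mathcal V$ is a product, up to a constant. One may hope to escape by weighting other terms, by using several weight sequences, by estimating the three sums on different subsamples, or by tuning the bandwidths. The next result covers every statistic $S_n$ which has, under $\mathscr H_0$, an expansion
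\begin{equation}\label{lin}
\sqrt n\,S_n=\frac1{\sqrt n}\sum_{i=1}^n\big\langle c_{i,n},\,F(P_X,P_Y,X_i,Y_i)-\E F(P_X,P_Y,X,Y)\big\rangle+o_p(1)
\end{equation}
with arbitrary weights $c_{i,n}\in\R^p$ and a continuous map $F$.

\begin{thm}\label{t3}
Suppose that $\X$ and $\Y$ each contain a homeomorphic copy of $[0,1]^{\mathbb N}$, and let $F:\mathcal P(\X)\times\mathcal P(\Y)\times\X\times\Y\to\R^p$ be continuous. There are atomless laws $P$ and $Q$ such that $F(P,Q,\cdot,\cdot)$ is constant on the support of $P\times Q$. Under $P\times Q$, a statistic satisfying (\ref{lin}) is therefore $o_p(n^{-1/2})$. If $\X$ and $\Y$ are Hilbert spaces, $P$ and $Q$ can be chosen to give mass at most $2^{-\lfloor1/(2r)\rfloor}$ to every ball of radius $r$.
\end{thm}

\noindent Every infinite-dimensional Banach space contains such a copy, whereas for $\X=\R^p$ the map $F=x$ is degenerate only when $X$ is constant. Hence, on separable Banach spaces, a map $F$ which is non-degenerate for all independent atomless variables exists if and only if one of the two spaces is finite-dimensional.

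It remains to describe the test at a degenerate null law. Let $(\lambda_r)$ and $(\eta_s)$ be the eigenvalues of the covariance operators of $K(X,\cdot)$ and $L(Y,\cdot)$. With independent standard normal variables $N,N_r,N'_s,N_{rs}$, put
\[
A=b^2\sum_r\lambda_r^2N_r^2+a^2\sum_s\eta_s^2(N'_s)^2,\quad
B=\sum_{r,s}\lambda_r^2\eta_s^2N_{rs}^2,\quad
D=\sum_{r,s}\lambda_r\eta_sN_{rs}^2.
\]

\begin{prop}\label{p1}
Assume $(\mathscr A_1)$ and $(\mathscr A_2)$, and let $X$ and $Y$ be independent and non-constant, with balanced laws. Along any sequence of sample sizes for which $\sum_{i\le n}\varepsilon_i\to\delta$,
\[
T_n\stackrel{\mathscr D}{\longrightarrow}T=\frac{D-2\delta ab+2\kappa\sqrt A\,N}{2\kappa\sqrt{A+B}}.
\]
If $\delta\le0$, as is the case for Ahmad's weights, then $T$ is not standard normal. If in addition $K$ and $L$ take values in $[0,1]$ and equal $1$ on the diagonal, then
\begin{equation}\label{level}
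\PP(T\le z)\le\frac{\big(8+16\kappa^2(z+1)^2\big)\,ab}{(1-a)^2(1-b)^2}.
\end{equation}
\end{prop}

\noindent These statements do not contradict the limit theorem of Manfoumbi Djonguet et al. (2022), which holds with a Dirac limit when $\sigma_\gamma=0$. Their test is asymptotically valid as soon as one marginal is not balanced. With Gaussian kernels it suffices that one marginal has unbounded support, since then $m_X(x)\to0$ as $\Vert x\Vert\to\infty$ while $a>0$.

\section{Examples}

\noindent\textit{Brownian curves.} Take any kernels on $\mathrm L^2([0,1])$ satisfying $(\mathscr A_1)$. By Corollary \ref{c1}(i), the variance vanishes for two independent processes, each of the form
\[
W(t)+\int_0^tu(s)\,ds,\qquad\E\int_0^1u(s)^2ds\le1,
\]
where $W$ is a Brownian motion and $u$ is a drift, not necessarily adapted. These processes have the quadratic variation of Brownian motion. Now start from a planar Brownian motion whose components have correlation $\rho>0$, however small. Its Karhunen-Lo\`eve coefficients provide arbitrarily many pairs with $\rho_j=\rho$. By Corollary \ref{c1}(ii), adding square-integrable drifts gives an alternative at which both terms of (\ref{var}) vanish. So the unweighted estimator is degenerate there too.

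\bigskip

\noindent\textit{The level for arbitrary kernels.} Use Ahmad's weights and odd $n$, so that $\delta=-\kappa$ and $T\ge ab/\sqrt{A+B}-|N|$. Repeat the first construction above with $\tau W$ in place of $W$, and let $\tau\to0$. By Theorem \ref{t2}(ii), $X$ and $Y$ tend to $0$ in quadratic mean. Thus $ab\to K(0,0)L(0,0)>0$, while $\E(A+B)\to0$ by (\ref{mom}) below. For all kernels satisfying $(\mathscr A_1)$, the supremum of $\limsup_n\PP(T_n>z)$ over independent atomless $X$ and $Y$ is therefore $1$.

\bigskip

\noindent\textit{A simulation design.} The null model of Manfoumbi Djonguet et al. (2022) consists of curves with $50$ independent coefficients on the orthonormal system $\sqrt2\cos(j\pi t)$. The coefficients are standard normal for $Y$ and Cauchy with scale $1/2$ for $X$. The kernels are $\exp(-\beta\Vert x-y\Vert^2)$ with $\beta=150^{-1/2}$, and $\gamma=0.32$, $\alpha=0.05$; we use Ahmad's weights. Each curve is a continuous function $\iota(G)$ of a standard normal vector $G\in\R^{50}$, the Cauchy coefficients being $h(G_j)$ with $h(t)=\frac12\tan(\pi\Phi(t)-\pi/2)$.

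For each curve, apply Theorem \ref{t2} to $F(P,x)=\int K(\iota(x),\iota(x'))\,dP(x')$. Then $\iota(Z)$ is balanced and atomless, and the mean squared changes of its $50$ normal scores add up to at most $1$. If $(G',Z')$ is an independent copy of $(G,Z)$, then $\E(|G-G'|^2\mid Z,Z')\le|Z-Z'|^2+2$. Jensen's inequality gives, for $s>0$,
\[
\E e^{-s|Z-Z'|^2}\le e^{2s}\,\E e^{-s|G-G'|^2}=e^{2s}(1+4s)^{-25}.
\]
With $s=\beta$ this gives $b\le0.0011$. Writing $v=\Phi(-|t|)$, we have $\Phi'(t)\ge2v/\sqrt{2\pi}$ by concavity of $\Phi'\circ\Phi^{-1}$, and $\sin^2(\pi v)\le\pi v$. Hence $h'(t)=\pi\Phi'(t)/(2\sin^2(\pi v))\ge(2\pi)^{-1/2}$, and $s=\beta/(2\pi)$ gives $a\le0.29$. By (\ref{level}), under this fixed null law, $\liminf_n\PP(T_n>z)\ge0.98$.

\section{Proofs}

\subsection{A technical lemma}

\noindent Let $\mathcal T$ and $\mathcal T'$ be complete rooted binary trees of depths $m\ge1$ and $m'\in\{0,m\}$, with sets of leaves $\Lambda$ and $\Lambda'$. A \emph{labelling} assigns a unit vector $u_v$ to each node $v$ other than the roots, siblings receiving opposite vectors. If $m'=0$, all labels lie in the sphere $S^p$. If $m'=m$, the labels of depth $j$ lie in $S^{p2^{j-1}}$ for $\mathcal T$ and in $S^{p2^j}$ for $\mathcal T'$. The group $\Gamma=\mathrm{Aut}(\mathcal T)\times\mathrm{Aut}(\mathcal T')$ acts by permuting indices on the set $M$ of labellings and on $(\R^p)^{\Lambda\times\Lambda'}$. The case $m'=0$ of the following lemma is due to Gromov (2003).

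\begin{lem}\label{bu}
For every continuous $\Gamma$-equivariant map $\Psi:M\to(\R^p)^{\Lambda\times\Lambda'}$, there is $u\in M$ such that all entries of the array $\Psi(u)$ are equal.
\end{lem}

\noindent\textit{Proof.} Grow the trees from their roots, one level at a time; if $m'=m$, alternate between them, beginning with $\mathcal T$. At stage $t$, let $M_t$ be the set of labellings, $\Gamma_t$ the group, and $W_t$ the space of arrays whose entries sum to zero. A non-trivial automorphism sends a moved node of least depth to its sibling, so $\Gamma_t$ acts freely. Thus $B_t=M_t/\Gamma_t$ is a closed manifold, and $E_t=(M_t\times W_t)/\Gamma_t$ is a vector bundle over it. We claim that the rank of $E_t$ is $\dim B_t$, and that its top Stiefel-Whitney class $e(E_t)$ takes the value $1$ on the mod $2$ fundamental class $[B_t]$. This is trivial for $t=0$.

Suppose that the next stage splits the $r$ leaves of one tree while the other tree has $s$ leaves. By our choice of dimensions, the new labels lie in $S^{ps}$. The kernel $\mathbb Z_2^r$ of $\Gamma_{t+1}\to\Gamma_t$ changes their signs. Hence $\pi:B_{t+1}\to B_t$ is a fibre bundle with fibre $(\R\mathrm P^{ps})^r$. Decompose an array into a part taking equal values on new siblings and a part taking opposite values. This gives $E_{t+1}=\pi^*E_t\oplus\xi$, where $\xi$ has rank $rps$, the dimension of the fibre. On a fibre, $\xi$ is the sum of $ps$ copies of each of the $r$ tautological line bundles. So $e(\xi)$ restricts to $x_1^{ps}\cdots x_r^{ps}$, the non-zero top class of the fibre. Integration along the fibre gives
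\[
\langle e(E_{t+1}),[B_{t+1}]\rangle=\langle\pi^*e(E_t)\cup e(\xi),[B_{t+1}]\rangle=\langle e(E_t),[B_t]\rangle=1,
\]
which proves the claim. Every continuous section of the last bundle thus has a zero. Subtracting from $\Psi(u)$ the average of its entries defines such a section.\hfill$\square$

\subsection{Proof of Theorem \ref{t1}}

\noindent(i) If $\X$ does not embed in $\R$, the continuous map $x\mapsto K(x,x)$ is not injective, by compactness. If $K(x,x)=K(x',x')$ with $x\ne x'$, the uniform law on $\{x,x'\}$ is balanced. The same applies to $\Y$, and necessity follows.

Conversely, suppose that $\X\subset[1,2]$ and take $K(x,x')=\min(x,x')$. Then $\iint K\,d\theta\,d\theta=\int_0^2\theta([t,2])^2dt>0$ for $\theta\neq0$. The function $m_X$ equals $x_0$ at the least point $x_0$ of the support, and $\E X$ at the greatest. So only Dirac measures are balanced. For $L$ one may take $\sum_j2^{-j}f_j(y)f_j(y')$, with $(f_j)$ dense in the unit ball of $C(\Y)$.

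\medskip

\noindent(ii) \textit{Step 1: an essential map.} Since $\dim\X\ge d$, there are $d$ pairs $(A_i,B_i)$ of disjoint closed sets such that any closed sets separating $A_i$ from $B_i$, $1\le i\le d$, have a common point (the Eilenberg-Otto theorem; see Engelking (1978)). Define a Lipschitz map $g:\X\to I=[0,1]^d$ by
\[
g_i(x)=\frac{\mathrm{dist}(x,A_i)}{\mathrm{dist}(x,A_i)+\mathrm{dist}(x,B_i)},
\]
and put $\X_0=g^{-1}(\partial I)$. The map $g:\X_0\to\partial I$ has no extension $\tilde g:\X\to\partial I$, since the sets $\{\tilde g_i=1/2\}$ would have no common point.

By Hopf's extension theorem (Hurewicz and Wallman (1941)), a map $\X_0\to S^{d-1}$ extends to $\X$ when the pull-back of the generator has zero coboundary in the \v Cech group $H^d(\X,\X_0;\mathbb Z)$. This holds if $\dim\X\le d$. For $d=2$ it holds for every compact $\X$, because $S^1$ is a $K(\mathbb Z,1)$. Consequently, the pull-back by $g$ of the orientation class of $(I,\partial I)$ is a non-zero element
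\[
\omega\in H^d(\X,\X_0;\mathbb Z)=H^d_c(\X\setminus\X_0;\mathbb Z).
\]
In particular, $g$ is onto.

\medskip

\noindent\textit{Step 2: large sets.} Let $\mathcal M$ be the set of $Q\in\mathcal P(\X)$ such that $Q(g^{-1}(J))\le2d\,r^{d-1}$ for every open cube $J$ of side $r$ parallel to the axes. It is convex and compact. Since $g$ is Lipschitz, its members satisfy the required bound on balls. Call a closed set $S\subset\X$ \emph{large} if it carries a member of $\mathcal M$.

Suppose that the projection of $g(S)$ on some coordinate hyperplane has Lebesgue measure at least $1/(2d)$. The normalized Lebesgue measure on this projection is the image of a probability measure on the compact set $S$, and this measure belongs to $\mathcal M$. So $S$ is large. In particular $\X$ is large and $\mathcal M\ne\emptyset$.

Now let $S$ not be large. Join two independent uniform points of $(0,1)^d$ by changing one coordinate at a time. Each of the $d$ segments meets $g(S)$ with probability less than $1/(2d)$. The two points thus lie in the same component of $(0,1)^d\setminus g(S)$ with probability greater than $1/2$. Hence exactly one component, denoted $O(S)$, has volume greater than $1/2$.

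\medskip

\noindent\textit{Step 3: an invariant of the other level sets.} Fix $\tau>\sup|F|$. For $(P,t)\in\mathcal M\times[-\tau,\tau]$ and $Q\in\mathcal M$, put
\[
S_{P,t}=\{x:F(P,x)=t\},\qquad\Delta(P,t,Q)=\int|F(P,x)-t|\,dQ(x).
\]
Let $\Omega$ be the set of $(P,t)$ for which $S_{P,t}$ is not large. It is open, since it equals $\{\min_Q\Delta>0\}$ and $\Delta$ is continuous.

For $(P,t)\in\Omega$, choose a non-empty connected open set $O\subset O(S_{P,t})$. The set $V=g^{-1}(O)\cap\{F(P,\cdot)<t\}$ is open and closed in $g^{-1}(O)$, so $g:V\to O$ is proper. Pull the orientation class in $H_c^d(O;\mathbb Z)$ back to $V$, and extend it by zero to a class $\omega(P,t)\in H_c^d(\X\setminus\X_0;\mathbb Z)$. Extension by zero commutes with proper pull-back and preserves orientation classes, so $\omega(P,t)$ does not depend on $O$.

We may choose $O$ of volume greater than $1/2$ and with compact closure in $O(S_{P,t})$. Then $|F(P,\cdot)-t|$ is bounded away from zero on $g^{-1}(\overline O)$, and the same $O$ and $V$ serve for all nearby pairs. So $\omega(P,t)$ is locally constant on $\Omega$. Finally, $(P,\pm\tau)\in\Omega$, with $\omega(P,-\tau)=0$ and $\omega(P,\tau)=\omega\ne0$.

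\medskip

\noindent\textit{Step 4: a fixed point.} On $\Omega$, put $J(P,t)=\{\tau\}$ if $\omega(P,t)=0$ and $J(P,t)=\{-\tau\}$ otherwise. Outside $\Omega$, put $J(P,t)=[-\tau,\tau]$. The correspondence
\[
(P,t)\mapsto\Big(\operatorname*{argmin}_{Q\in\mathcal M}\Delta(P,t,Q)\Big)\times J(P,t)
\]
on $\mathcal M\times[-\tau,\tau]$ has non-empty convex values and a closed graph. By the Kakutani-Fan-Glicksberg theorem (Glicksberg (1952)) it has a fixed point $(P,t)$. The values of $\omega(P,\pm\tau)$ show that this point is not in $\Omega$. Therefore $\Delta(P,t,P)=\min_Q\Delta(P,t,Q)=0$, so $F(P,\cdot)=t$ on the support of $P$. The last assertion follows by taking $F(P,x)=\int K(x,x')\,dP(x')$, and likewise on $\Y$.\hfill$\square$

\subsection{Proof of Theorem \ref{t2}}

\noindent Let $\mathsf n_d$ be the standard Gaussian measure on $\R^d$. We use three known inequalities.

\begin{itemize}
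\item[(a)] The covariance matrix of $\mathsf n_d$ conditioned on a convex set is at most the identity (Brascamp and Lieb (1976)).
\item[(b)] There is $c_0>0$ such that $(\E|\xi-c|)^2\ge c_0\Var(\xi)$ for every linear form $\xi$ of a log-concave random vector and every $c\in\R$ (Borell (1974)).
\item[(c)] If $f_1,f_2\ge0$ are log-concave and $\int xf_i\,d\mathsf n_d=0$ for $i=1,2$, then $\int f_1f_2\,d\mathsf n_d\ge\int f_1\,d\mathsf n_d\int f_2\,d\mathsf n_d$ (Nakamura and Tsuji (2025), Theorem 2.4 and Lemma 2.6).
\end{itemize}

\noindent If the Cameron-Martin space has dimension at most $p$, take $Z=0$. Otherwise write $G=\sum_jN_je_j$, where $(e_j)$ is an orthonormal basis of that space. The series converges almost surely, and closed Cameron-Martin balls are compact in $\mathbb B$ (Bogachev (1998)). Fix $d>p$, not exceeding the dimension. Identify the span of $e_1,\dots,e_d$ with $\R^d$, where $|\cdot|_G$ is the Euclidean norm $|\cdot|$, and put $G_d=\sum_{j\le d}N_je_j$.

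\medskip

\noindent\textit{Step 1: a convex partition.} Let $q\ge1$ and $m=q\binom d{p+1}$. Let $I_1,\dots,I_m$ be a list containing each $(p+1)$-subset of $\{1,\dots,d\}$ exactly $q$ times. Consider labellings $u$ of a tree of depth $m$ by points of $S^{p+1}\subset\R^{p+2}$. To a node $v$ of depth $j\ge1$ attach the convex set $\{x\in\R^d:\langle u_v,(x_{I_j},1)\rangle>0\}$. Let $C_v$ be the intersection of the sets attached to $v$ and to its ancestors, the cell of the root being $\R^d$. The cells of a given depth partition $\R^d$ up to a null set. For each leaf $v$ put
\[
z_v=2^m\int_{C_v}x\,d\mathsf n_d(x),\qquad
\Psi_v(u)=\Big(\mathsf n_d(C_v),\ F\Big(2^{-m}\sum_{v'\in\Lambda}\delta_{z_{v'}},\,z_v\Big)\Big).
\]
Each set $\{x:\langle u_v,(x_{I_j},1)\rangle=0\}$ is null, so $\Psi$ is continuous by dominated convergence. It is equivariant, because the measure inside $F$ is invariant.

Apply Lemma \ref{bu} with $m'=0$ and with $p+1$ in place of $p$. We obtain a labelling for which all leaf cells have mass $2^{-m}$, so that $z_v$ is the barycentre of $C_v$, and for which all values of $F$ agree. Let $\mathcal F_j$ be generated by the events $\{G_d\in C_v\}$ with $v$ of depth $j$. Put $Z_j=\E(G_d\mid\mathcal F_j)$ and $\Sigma_j=\mathrm{Cov}(G_d\mid\mathcal F_j)$. Then $(G_d,Z_m)$ satisfies (i) and (ii).

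\medskip

\noindent\textit{Step 2: the cells are nearly $p$-dimensional.} A cell of depth $j-1$ is cut into two parts of equal mass by a hyperplane $\langle\theta,x\rangle=c$, where $\theta$ is a unit vector supported on $I_j$. On this cell, therefore,
\[
|\langle\theta,Z_j-Z_{j-1}\rangle|=\E\big(|\langle\theta,G_d\rangle-c|\,\big|\,\mathcal F_{j-1}\big).
\]
By (b) and the law of total variance,
\[
|Z_j-Z_{j-1}|^2\ge c_0\,\theta^\top\Sigma_{j-1}\theta\ge c_0\,\E(\theta^\top\Sigma_m\theta\mid\mathcal F_{j-1}).
\]
By (a), the principal submatrix of $\Sigma_m$ indexed by $I_j$ has its eigenvalues in $[0,1]$. Its determinant is thus at most its least eigenvalue, hence at most $\theta^\top\Sigma_m\theta$. Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $\Sigma_m$. The sum of the principal minors of order $p+1$ is their elementary symmetric function of that order, which is at least $s_{p+1}^{p+1}$. Summing over $j$, and using the orthogonality of martingale increments, we get
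\[
d\ge\E|Z_m|^2\ge c_0\,q\,\E\big(s_{p+1}^{p+1}\big).
\]
Put $R=G_d-Z_m$, and let $\Pi$ be the orthogonal projection on the span of $p$ leading eigenvectors of $\Sigma_m$. Then
\begin{equation}\label{thin}
\E|\Pi R|^2\le p,\qquad\E|R-\Pi R|^2\le d\,\E s_{p+1}\longrightarrow0\quad\text{as }q\to\infty.
\end{equation}
Given $G_d\in C_v$, for a leaf $v$, the vector $R$ is centered. Its density with respect to $\mathsf n_d$ is proportional to $\mathbf 1_{C_v}(x+z_v)e^{-\langle x,z_v\rangle}$, which is log-concave. Applying (c) to this density and to the indicator of $\{|\Pi x|\le r\}$ gives
\begin{equation}\label{chi}
\PP(|\Pi R|\le r\mid\mathcal F_m)\ge\PP(\chi_p^2\le r^2).
\end{equation}

\medskip

\noindent\textit{Step 3: passage to the limit.} Let $d\to\infty$, or keep $d$ equal to the dimension of the Cameron-Martin space if this is finite. Let $q\to\infty$ fast enough that the second quantity in (\ref{thin}) tends to $0$. Denote the resulting pairs $(Z_m,R)$ by $(Z^{(i)},R^{(i)})$. The moments $\E|R^{(i)}|_G^2$ are bounded, so $(R^{(i)})$ is tight in $\mathbb B$. Moreover $Z^{(i)}+R^{(i)}\to G$. Along a subsequence, $(Z^{(i)},R^{(i)})$ therefore converges in law to a pair $(Z,R)$ such that $Z+R$ has the law of $G$. By Skorokhod's theorem we may assume that the convergence is almost sure.

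The constants $F(P_{Z^{(i)}},Z^{(i)})$ converge almost surely to $F(P_Z,Z)$, which proves (i). For $f\in\mathbb B^*$ and $\varphi$ bounded and continuous, the identity $\E(f(R^{(i)})\varphi(Z^{(i)}))=0$ passes to the limit by uniform integrability, which proves (ii). Finally, let $\varphi\ge0$ and $0<r'<r$. Since $\{|h|_G\le r\}$ is closed, (\ref{thin}) and (\ref{chi}) give
\begin{align*}
\E\big(\varphi(Z)\mathbf 1_{\{|R|_G\le r\}}\big)&\ge\limsup_i\E\big(\varphi(Z^{(i)})\mathbf 1_{\{|R^{(i)}|_G\le r\}}\big)\\
&\ge\PP\big(\chi_p^2\le (r')^2\big)\,\E\varphi(Z).
\end{align*}
Letting $r'\uparrow r$ proves (iii).\hfill$\square$

\subsection{Proof of Corollary \ref{c1}}

\noindent(i) Apply Theorem \ref{t2} to $G_1$ and $F(P,x)=\int K(x,x')\,dP(x')$. Do the same for $G_2$ and $L$, and take the two couplings independent. Both marginals are then balanced.

For optimality, choose $f\in\X^*$ such that $N=f(G_1)$ is standard normal, so that $|f(h)|\le|h|_{G_1}$. Normalize $K$ so that $|K|\le1$, and put
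\[
K_\eta(x,x')=\big(1+\Phi(f(x))\big)\big(1+\Phi(f(x'))\big)+\eta K(x,x').
\]
This kernel satisfies $(\mathscr A_1)$ for $\eta>0$. If $X$ is balanced for $K_\eta$, then $\Phi\circ f$ oscillates by at most $2\eta$ on its support. So $f(X)$ lies in an interval $J$ of Gaussian measure at most $2\eta$, and every coupling satisfies $\E|G_1-X|_{G_1}^2\ge\E\,\mathrm{dist}(N,J)^2$. If $J$ misses $[-1,1]$, the right side is at least $1$ by Jensen's inequality. Otherwise $J$ has length $O(\eta)$ as $\eta\to0$, and the right side is at least $1-O(\eta)$.

\medskip

\noindent(ii) Apply Theorem \ref{t2} on $\X\times\Y$ with $p=2$ and $F=(\mathcal U,\mathcal V)$, and write $Z=(X,Y)$. By (\ref{var}), $\sigma_\gamma=0$. Put $t_j(x,y)=(f_j(x)+g_j(y))/\sqrt{2(1+\rho_j)}$. The $t_j(G)$ are independent standard normal variables, so $\sum_jt_j(h)^2\le|h|_G^2$ by Bessel's inequality. If $X$ and $Y$ were independent, Theorem \ref{t2}(ii) would give
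\[
\Var\big(f_j(X)+g_j(Y)\big)=\Var\big(f_j(X)-g_j(Y)\big)\le2(1-\rho_j),
\]
and hence $\E\, t_j(G-Z)^2=1-\Var\,t_j(Z)\ge2\rho_j/(1+\rho_j)$. Summing over $j$ contradicts $\E|G-Z|_G^2\le2$. So $H>0$.\hfill$\square$

\subsection{Proof of Theorem \ref{t3}}

\noindent The compact spaces $\mathbb S=\prod_{j\ge1}S^{p2^{j-1}}$ and $\mathbb S'=\prod_{j\ge1}S^{p2^j}$ embed in $[0,1]^{\mathbb N}$, so we regard them as subsets of $\X$ and $\Y$. Fix a base point in each sphere, and consider a labelling $u$ of two trees of depth $m$. For $v\in\Lambda$, let $x_v\in\mathbb S$ have as first $m$ coordinates the labels on the path from the root to $v$, followed by base points. Define $y_{v'}\in\mathbb S'$ for $v'\in\Lambda'$ in the same way. Let $P_u$ and $Q_u$ be the uniform laws on these two families of points. The map
\[
\Psi_{v,v'}(u)=F(P_u,Q_u,x_v,y_{v'})
\]
is continuous and equivariant. By Lemma \ref{bu}, there are laws $P_m$ and $Q_m$ of this form such that $F(P_m,Q_m,\cdot,\cdot)$ equals a constant $c_m$ on the support of $P_m\times Q_m$. By compactness, $(P_m,Q_m,c_m)\to(P,Q,c)$ along a subsequence. Since $F$ is uniformly continuous on $\mathcal P(\mathbb S)\times\mathcal P(\mathbb S')\times\mathbb S\times\mathbb S'$, we get $\iint|F(P,Q,x,y)-c|\,dP(x)\,dQ(y)=0$.

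For $x\in\mathbb S$ and $j\ge1$, consider the open subset
\[
U_j(x)=\{x'\in\mathbb S:|x'_i-x_i|<1\text{ for all }i\le j\}
\]
of $\mathbb S$. Labels of siblings are at distance $2$. So for $m\ge j$, all leaves $v$ with $x_v\in U_j(x)$ have the same ancestor of depth $j$. Thus $P_m(U_j(x))\le2^{-j}$, and $P(U_j(x))\le2^{-j}$ by the portmanteau theorem. Hence $P$ has no atoms, and the same holds for $Q$.

In a Hilbert space, place the spheres in mutually orthogonal subspaces and use the embedding $x\mapsto\sum_ix_i/i$. If a ball of radius $r\le1/(2j)$ contains the image of $x$, its preimage lies in $U_j(x)$. This gives the last assertion.\hfill$\square$

\subsection{Proof of Proposition \ref{p1}}

\noindent Put $\phi_i=K(X_i,\cdot)-m_X$, $\psi_i=L(Y_i,\cdot)-m_Y$ and $\zeta_i=(\phi_i,\psi_i,\psi_i\otimes\phi_i)$, and denote sample means by bars. Since the laws are balanced,
\begin{equation}\label{gram}
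k_{ij}=a+\langle\phi_i,\phi_j\rangle,\qquad\ell_{ij}=b+\langle\psi_i,\psi_j\rangle.
\end{equation}
By independence, $\zeta_i$ is centered, and its covariance operator $\mathsf C$ is block diagonal. The three blocks have eigenvalues $(\lambda_r)$, $(\eta_s)$ and $(\lambda_r\eta_s)$. They are non-zero, because $X$ and $Y$ are non-constant and the feature maps are injective by $(\mathscr A_1)$. By $(\mathscr A_2)$,
\[
\frac1{\sqrt n}\sum_i(\zeta_i,\varepsilon_i\zeta_i)\stackrel{\mathscr D}{\longrightarrow}(W,\kappa W'),
\]
where $W=(W_1,W_2,W_3)$ and $W'$ are independent centered Gaussian variables with covariance $\mathsf C$. Indeed, Lindeberg's theorem applies to finite-dimensional projections, and tightness follows from $\mathrm{tr}\,\mathsf C<\infty$. Using (\ref{gram}), we obtain
\begin{align*}
n\widehat H_{n,\gamma}={}&n\big\Vert\overline{\psi\otimes\phi}-\bar\psi\otimes\bar\phi\big\Vert_{\rm HS}^2-2\sum_i\varepsilon_i\big(a+\langle\phi_i,\bar\phi\rangle\big)\big(b+\langle\psi_i,\bar\psi\rangle\big)\\
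={}&n\big\Vert\overline{\psi\otimes\phi}\big\Vert_{\rm HS}^2-2ab\sum_i\varepsilon_i-2b\Big\langle\sum_i\varepsilon_i\phi_i,\bar\phi\Big\rangle\\
&-2a\Big\langle\sum_i\varepsilon_i\psi_i,\bar\psi\Big\rangle+O_p(n^{-1/2}).
\end{align*}
Similarly, $n^{-1}\sum_jk_{ij}\ell_{ij}=ab+n^{-1/2}\langle\zeta_i,v_n\rangle$ with $v_n=\sqrt n\,(b\bar\phi,a\bar\psi,\overline{\psi\otimes\phi})$. Hence $n\widehat\alpha=\langle\widehat{\mathsf C}v_n,v_n\rangle$, where the empirical covariance $\widehat{\mathsf C}$ of the $\zeta_i$ converges in norm to $\mathsf C$. Expanding $W$ in eigenvectors of $\mathsf C$, we get the joint convergence in law
\[
n\widehat\alpha\to A+B,\qquad
n\widehat H_{n,\gamma}\to D-2\delta ab-2\kappa\big(b\langle W_1',W_1\rangle+a\langle W_2',W_2\rangle\big).
\]
Given $W$, the last bracket is centered normal with variance $A$. Since $A>0$ almost surely and $T_n=n\widehat H_{n,\gamma}/(2\kappa\sqrt{n\widehat\alpha})$, the stated limit follows. If $\delta\le0$, then $\PP(T>0)>1/2$ because $D>0$, so $T$ is not standard normal.

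With $(X',Y')$ an independent copy of $(X,Y)$, (\ref{gram}) gives $\sum_r\lambda_r^2=\E K(X,X')^2-a^2$ and $\sum_r\lambda_r=\E K(X,X)-a$, and likewise for $L$. Therefore
\begin{equation}\label{mom}
\E(A+B)=\E K(X,X')^2\;\E L(Y,Y')^2-a^2b^2.
\end{equation}
Under the last hypothesis of the proposition it follows that $\E(A+B)\le ab$, $\Var(D)=2\E B\le2ab$ and $\E D=(1-a)(1-b)$. The event $T\le z$ implies $D\le2\kappa(z+|N|)\sqrt{A+B}$. By the Chebyshev and Markov inequalities,
\begin{align*}
\PP(T\le z)&\le\PP\big(D\le\tfrac12\E D\big)+\PP\big(2\kappa(z+|N|)\sqrt{A+B}\ge\tfrac12\E D\big)\\
&\le\frac{8ab+16\kappa^2(z+1)^2ab}{(\E D)^2},
\end{align*}
which is (\ref{level}).\hfill$\square$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahmad, I.A. (1993). Modification of some goodness-of-fit statistics to yield asymptotically normal null distributions. \textit{Biometrika} 80, 466--472.

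Akopyan, A., Karasev, R. (2018). Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350.

Balogoun, A.S.K., Nkiet, G.M., Ogouyandjou, C. (2021). Asymptotic normality of a generalized maximum mean discrepancy estimator. \textit{Statist. Probab. Lett.} 169.

Blagojevi\'c, P.V.M., Bukh, B., Karasev, R. (2013). Tur\'an numbers for $K_{s,t}$-free graphs: topological obstructions and algebraic constructions. \textit{Israel J. Math.} 197, 199--214.

Bogachev, V.I. (1998). \textit{Gaussian Measures}. American Mathematical Society.

Borell, C. (1974). Convex measures on locally convex spaces. \textit{Ark. Mat.} 12, 239--252.

Brascamp, H.J., Lieb, E.H. (1976). On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems. \textit{J. Funct. Anal.} 22, 366--389.

Engelking, R. (1978). \textit{Dimension Theory}. North-Holland.

Glicksberg, I.L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \textit{Proc. Amer. Math. Soc.} 3, 170--174.

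Gretton, A. (2015). A simpler condition for consistency of a kernel independence test. arXiv:1501.06103.

Gretton, A., Bousquet, O., Smola, A., Sch\"olkopf, B. (2005). Measuring statistical dependence with Hilbert-Schmidt norms. In \textit{Algorithmic Learning Theory}, 63--77.

Gromov, M. (2003). Isoperimetry of waists and concentration of maps. \textit{Geom. Funct. Anal.} 13, 178--215.

Hurewicz, W., Wallman, H. (1941). \textit{Dimension Theory}. Princeton University Press.

Klartag, B. (2017). Convex geometry and waist inequalities. \textit{Geom. Funct. Anal.} 27, 130--164.

Laumann, F., Liu, Z., Barahona, M. (2026). A martingale kernel independence test. arXiv:2605.22549.

Leinster, T., Roff, E. (2021). The maximum entropy of a metric space. \textit{Q. J. Math.} 72, 1271--1309.

Makigusa, N., Naito, K. (2020). Asymptotic normality of a consistent estimator of maximum mean discrepancy in Hilbert space. \textit{Statist. Probab. Lett.} 156.

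Manfoumbi Djonguet, T.K., Mbina Mbina, A., Nkiet, G.M. (2022). Testing independence of functional variables by an Hilbert-Schmidt independence criterion estimator. arXiv preprint.

Nakamura, S., Tsuji, H. (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337.

Shekhar, S., Kim, I., Ramdas, A. (2023). A permutation-free kernel independence test. \textit{J. Mach. Learn. Res.} 24.

Wei, A., Jalali, M., Sutherland, D.J. (2026). Maximum mean discrepancy with unequal sample sizes via generalized U-statistics. \textit{Trans. Mach. Learn. Res.}; arXiv:2512.13997.

Ziegel, J., Ginsbourger, D., D\"umbgen, L. (2024). Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. \textit{Bernoulli} 30, 1441--1457.

}

\end{document}
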